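# Integer Dynamic Flows with One Bridge in General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum dynamic flows in an arbitrary network in which one arc is a *bridge*, i.e. its capacity bounds the total flow on it at any time. Waiting at nodes is allowed. Polynomial algorithms were known only for special series-parallel graphs which the bridge separates. We prove a max-flow min-cut theorem for all networks. Its dual objects are rings of copies of the network, linked according to a Christoffel word. Although these rings can be exponentially long, we can optimize over them exactly. We obtain the optimal integer flow value and an optimal timetable for the bridge in time polynomial in the input size and in the smallest of three numbers: the capacity of the bridge, its duration, and the capacity of its access roads. Unless FP = #P, such a parameter cannot be avoided: the value is #P-hard to compute on a fixed series-parallel graph with four nodes and six arcs.

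**Keywords:** Bridge Capacity, Maximum Dynamic Flow, Min-Max Theorem, Christoffel Words, Evacuation Planning

## 1 Introduction

Dynamic network flows are a standard model in evacuation planning, largely because of a result of Ford and Fulkerson [FF58]. They showed that one static minimum cost flow determines a maximum dynamic flow (MDF), together with a cut that certifies it. The time-expanded network, whose size is exponential in the input, is never built. We ask what remains of this when the network contains a bridge with a load limit.

Let $G=(V,A)$ be a directed network with source $s$, sink $d$ and time horizon $T$. One arc $a_B=(p,q)$ is the bridge, with capacity $u_B\ge0$ and duration $\tau(a_B)=\tau_B\geq 1$. Every other arc $a$ is a *highway arc*, with capacity $u(a)\ge1$ and duration $\tau(a)\geq 1$. All data are integers in binary encoding. The variable $f(a,t)\ge 0$ is the flow entering $a$ at time $t\in\mathbb Z$, and it vanishes unless $0\le t\le T-\tau(a)$. Let $\mathit{excess}_f(v,t)$ be the flow that has reached $v$ by time $t$ minus the flow that has left it. The problem is

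$$
\begin{aligned}
\max\quad & \mathit{excess}_f(d,T)\\
\text{s.t.}\quad & \mathit{excess}_f(v,t)\ge 0,\quad \mathit{excess}_f(v,T)=0 && \forall v\ne s,d,\ \forall t\\
& f(a,t)\le u(a) && \forall a\neq a_B,\ \forall t\\
& \textstyle\sum_{t'=t}^{t+\tau_B-1}f(a_B,t')\le u_B && \forall t.
\end{aligned}\tag{1}
$$

Its value is denoted by $\mathrm{OPT}$. The integer problem also requires $f$ to be integer. Waiting is thus allowed unless we say otherwise.

Bridge capacities are due to Melkonian [Mel07], who proved weak NP-hardness when all arcs are bridges. Dressler and Skutella [DS11] gave an approximation scheme for fractional flows. Kinscherff and Hamacher [KH17] proved strong NP-hardness for integer flows and introduced the hybrid problem, which has both kinds of arcs. For one bridge they gave polynomial procedures on series-parallel (SP) graphs that fall apart when the bridge is deleted. For general graphs with waiting they gave a pseudo-polynomial procedure, provided the bridge is at the end of the network. A bridge that can be bypassed is treated there only heuristically.

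We allow any graph and any position of the bridge, and prove three results.

1. $\mathrm{OPT}$ is the minimum of an explicit convex function of one rational variable. Its values are given by ordinary MDF problems (Theorem 1).
2. Let $\lambda$ be the smaller of the total capacity entering $p$ and the total capacity leaving $q$. The optimal value and an optimal integer timetable for the bridge can be computed in time polynomial in the input size and $\min\{u_B,\tau_B,\lambda\}$ (Theorem 2). In a road network $\lambda$ is a number of lanes. For bounded $\lambda$, the value needs only a constant number of minimum cost flows and $O(\log^2T)$ arithmetic operations.
3. Without such a bound, the value is #P-hard to compute on a fixed SP-graph with six arcs. On SP-graphs of unbounded size this also holds without waiting (Theorem 3). So the separability assumption of [KH17] cannot simply be dropped.

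The uncrossing arguments of Section 3 are adapted from Aubry–Mather theory [AL83, Ban88]. Related optimality results for balanced words are known in queueing [Haj85] and for max-plus heap models [BM02]. What we add is the reduction of the bridge problem to this setting and an exact algorithm for it. For flows with arc costs and a budget, Kamiyama [Kam26] recently proved PP-hardness on a fixed graph. He encodes a counting problem in the absolute values of sums along a rotation, and Section 4 uses the same principle in a network without costs.

Section 2 states the min-max theorem. Section 3 proves it and derives the algorithm. Section 4 deals with SP-graphs.

## 2 The Single Bridge Problem

Adding a new source and sink if necessary, we assume that $s,p,q,d$ are distinct and that no arc enters $s$ or leaves $d$. We also assume that $T>\tau_B$ and that there are highway paths from $s$ to $p$ and from $q$ to $d$. Otherwise the bridge is useless. We put $\kappa=\max\{1,\min\{u_B,\lambda\}\}$ and $x^+=\max\{x,0\}$.

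A *cut* is a map $\alpha:V\to\mathbb Z$ with $\alpha(s)=0$ and $\alpha(d)=T+1$. Its highway capacity is

$$\operatorname{cap}(\alpha)=\sum_{a=(v,w)\neq a_B}u(a)\,\big(\alpha(w)-\alpha(v)-\tau(a)\big)^+ .$$

In a network without a bridge, the MDF value is the minimum capacity of a cut. It is also the maximum of $(T+1)|x|-\sum_a\tau(a)x(a)$ over static flows $x$, where $|x|$ is the flow entering $d$ [FF58].

A *timetable* is a nondecreasing function $F:\mathbb Z\to\mathbb Q$ with $F(t+\tau_B)=F(t)+u_B$. A flow *obeys* $F$ if $f(a_B,t)\le F(t+1)-F(t)$ for all $t$. Such a flow satisfies the bridge constraint. If $F$ is a timetable, so is $\lfloor F\rfloor$.

**Lemma 1**

*(a) Let $f$ be feasible and $F(t)=\sum_{t'<t}f(a_B,t')$. Then every cut satisfies*
$$\operatorname{val}(f)\le \operatorname{cap}(\alpha)+F(\alpha(q)-\tau_B)-F(\alpha(p)).$$

*(b) Let $F$ be a timetable and $W$ a number such that every cut satisfies*
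$$W\le \operatorname{cap}(\alpha)+\big(F(\alpha(q)-\tau_B)-F(\alpha(p))\big)^+.\tag{2}$$
*Then some flow of value at least $W$ obeys $F$, and some integer flow of value at least $\lfloor W\rfloor$ obeys $\lfloor F\rfloor$.*

*Proof.* In the time-expanded network consider the set $\{(v,t):t\ge\alpha(v)\}$. No holdover arc leaves it, and the highway arcs leaving it have capacity at most $\operatorname{cap}(\alpha)$. The copy of the bridge at time $t$ leaves it if $\alpha(p)\le t<\alpha(q)-\tau_B$, and enters it if $\alpha(q)-\tau_B\le t<\alpha(p)$. This gives (a).

For (b), give this copy the capacity $F(t+1)-F(t)$. Holdover arcs have infinite capacity, so every finite cut has the above form with $0\le\alpha\le T+1$. Its capacity is the right-hand side of (2), and the max-flow min-cut theorem applies. Since $\lfloor y\rfloor-\lfloor x\rfloor\ge\lfloor y-x\rfloor$, inequality (2) also holds for $\lfloor F\rfloor$ and $\lfloor W\rfloor$. Then all capacities are integer. □

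We fix an integer $c\ge\kappa$. The algorithm will use $c=\kappa$.

**Definition 1**
*Let $\rho=K/N\ge0$ be a reduced fraction and $k_i=\lfloor(i+1)\rho\rfloor-\lfloor i\rho\rfloor$. The* ring *$G_\rho$ consists of $N$ copies of $G-a_B$, indexed modulo $N$, which share only $s$ and $d$. For each $i$ it also has a* link*. This is a highway arc from $p$ in copy $i+1$ to $q$ in copy $i$, with capacity $c$ and duration $(k_i+1)\tau_B$. We write $\operatorname{val}(G_\rho)$ for its MDF value with horizon $T$.*

The word $w_\rho=k_0k_1\cdots k_{N-1}$ is the Christoffel word of $\rho$.

**Theorem 1**
*For every network with one bridge and with waiting allowed,*
$$\mathrm{OPT}=\min_{\rho=K/N\ge 0}\ \frac{K\,u_B+\operatorname{val}(G_\rho)}{N}.\tag{3}$$
*The minimum is attained with $N\le\tau_B$ and $\rho\le T$. The integer optimum is $\lfloor\mathrm{OPT}\rfloor$.*

**Example 1**
Let $(s,p)$ and $(q,d)$ have capacity and duration 1. The bridge has $u_B=3$ and $\tau_B=5$, a parallel detour has capacity 1 and duration 7, and $T=12$. We can send $3/5$ over the bridge in each of six steps and $2/5$ over the detour in each of four steps. This gives the value $26/5$.

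For $\rho=2/5$ we have $w_\rho=00101$. Put $\alpha_i(p)=1+(2i\bmod 5)$ and $\alpha_i(q)=\alpha_i(p)+7$ in copy $i$. This cut of $G_\rho$ has capacity 20, so $\mathrm{OPT}\le(2\cdot3+20)/5=26/5$. The denominator shows that no ring with fewer than $\tau_B$ copies attains the minimum.

*Proof of "$\le$" in (3).* A static flow in $G_\rho$ uses each link with at most $\lambda$ units. So $\operatorname{val}(G_\rho)$ is the same for all $c\geq\lambda$, and we may assume $c\ge u_B$. Let $(\alpha_i)$ be a minimum cut of $G_\rho$, and let $F$ be as in Lemma 1(a). This function grows by at most $u_B$ within $\tau_B$ steps. Hence

$$F(\alpha_i(q)-\tau_B)-F(\alpha_{i+1}(p))\le k_iu_B+c\,\big(\alpha_i(q)-\alpha_{i+1}(p)-(k_i+1)\tau_B\big)^+ .$$

Adding Lemma 1(a) for the $N$ cuts gives $N\operatorname{val}(f)\le Ku_B+\operatorname{val}(G_\rho)$. □

## 3 The Integer Bridge Problem on General Graphs

### 3.1 Balanced Chains

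We describe the highway part by one function of two integer times,

$$h(t,t')=\min_\alpha\Big\{\operatorname{cap}(\alpha)+c\,(t-\alpha(p))^++c\,(\alpha(q)-\tau_B-t')^+\Big\}.$$

It is a nonnegative integer, nondecreasing in $t$, and $c$-Lipschitz in each argument. The highway paths from $s$ to $p$ and from $q$ to $d$ give

$$h(t,t')\ge\max\{t,-t'\}-\textstyle\sum_{a\in A}\tau(a).\tag{4}$$

A *chain* consists of integer *positions* $X_i$ and integer *levels* $S_i$. Its step $i$ has the cost

$$h(X_i-S_i\tau_B,\;X_{i+1}-S_i\tau_B).$$

A *shift* replaces $(X_i,S_i)$ by $(X_{i+n}-m\tau_B,\,S_{i+n}-m)$ for integers $n,m$, and it preserves the step costs.

The *meet* and *join* of two chains are their pointwise minimum and maximum. The step cost is submodular: meet and join together cost at most as much as the two chains. To see this, substitute $\alpha+S_i\tau_B$ for $\alpha$ in the definition of $h$. Every term is then a convex function of a difference of two variables, and hence submodular. The conditions at $s$ and $d$ are preserved by minimum and maximum.

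A chain indexed by $\mathbb Z$ has *type* $(N,K)$, where $N\ge1$ and $K\in\mathbb Z$, if $X_{i+N}=X_i+K\tau_B$ and $S_{i+N}=S_i+K$. Its cost is that of $N$ consecutive steps. For a reduced fraction $\rho=K/N$ of either sign, let $N\gamma(\rho)$ be the minimum cost of a chain of type $(N,K)$ with levels $S_i=\lfloor i\rho\rfloor$.

Let $\alpha_i$ be the cut used in step $i$. Minimizing over $X_{i+1}$ merges the two terms containing it into $c(\alpha_i(q)-\alpha_{i+1}(p)-(k_i+1)\tau_B)^+$, which is the term of link $i$. Therefore

$$\gamma(\rho)=\operatorname{val}(G_\rho)/N\qquad\text{for }\rho\ge0 .$$

No other choice of levels is better.

**Lemma 2**
*Every chain of type $(N,K)$ has cost at least $N\gamma(K/N)$, whether or not $N$ and $K$ are coprime.*

*Proof.* Let $\rho=K/N$. Among the cheapest chains of this type choose one that minimizes

$$\Phi=\sum_{Z\in\{X,\ \tau_BS\}}\ \sum_{i,l=0}^{N-1}\big(Z_i-Z_l-(i-l)\rho\tau_B\big)^2 .$$

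This is possible because $N^2\Phi$ is a nonnegative integer. Shifts preserve $\Phi$. By submodularity, the meet and join of the chain with any of its shifts are again cheapest chains.

Let $Z$ be $X$ or $\tau_BS$, and let $Z'$ be its shifted version. Suppose that $Z_i<Z_i'$ and $Z_l>Z'_l$. Passing to meet and join lowers the sum of the two $(i,l)$-terms by $2(Z'_i-Z_i)(Z_l-Z'_l)>0$, and it raises no other such sum. This contradicts the choice of the chain.

So for fixed $n$, no multiple of $\tau_B$ lies strictly between two of the differences $Z_{i+n}-Z_i$. They all lie in one interval $[m\tau_B,(m+1)\tau_B]$, and their mean is $n\rho\tau_B$. Each therefore differs from the mean by less than $\tau_B$, and all equal the mean if $n\rho$ is an integer.

The second fact shows that the chain has the reduced type. The first shows that any two of the numbers $S_i-i\rho$ differ by less than 1. Shift the chain so that the largest of them occurs at $i=0$ and $S_0=0$. Then $S_i=\lfloor i\rho\rfloor$ for all $i$. □

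**Lemma 3**
*The function $\gamma$ is convex on $\mathbb Q$. Between any two consecutive fractions with denominator at most $\tau_B$ it has the form $W-U\rho$ with integers $U,W$. It is constant for $\rho\ge T$.*

*Proof.* Let $\rho=(n_1\rho_1+n_2\rho_2)/(n_1+n_2)$, with positive integers $n_1,n_2$ such that $n_1\rho_1,n_2\rho_2\in\mathbb Z$. Take $n_1$ steps of an optimal chain for $\rho_1$, starting in $[0,\tau_B)$. Continue with $n_2$ steps of an optimal chain for $\rho_2$, starting in $n_1\rho_1\tau_B+[0,\tau_B)$. Moving the last position of each part by less than $\tau_B$ gives a periodic chain. By Lemma 2,

$$(n_1+n_2)\gamma(\rho)\le n_1\gamma(\rho_1)+n_2\gamma(\rho_2)+2c\tau_B .$$

Scaling $n_1,n_2$ to infinity proves convexity.

A chain of type $(N,K)$ with $N>\tau_B$ has two positions in one period that are congruent modulo $\tau_B$. Cutting it there gives two shorter periodic chains whose types and costs add up to the original ones. Repeat this until all periods are at most $\tau_B$. By Lemma 2, the point $(\rho,\gamma(\rho))$ lies on or above a convex combination of points $(\rho',\gamma(\rho'))$ with denominators at most $\tau_B$. With convexity it follows that $\gamma$ is the linear interpolation of these points.

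Consecutive fractions $K'/N'<K''/N''$ of this kind satisfy $K''N'-K'N''=1$. The numbers $N'W-K'U$ and $N''W-K''U$ are chain costs and hence integers. So $U$ and $W$ are integers. Finally, for $\rho\ge T$ every link is longer than $T$. □

### 3.2 Timetables

Each affine piece of $\gamma$ yields a timetable for a bridge of capacity $U$.

**Lemma 4**
*Let $W-U\rho$ be an affine piece of $\gamma$ and let $\xi\in\mathbb Z$. Let $F(t)$ be the minimum of*
$$\text{cost}-nW+mU$$
*over all $n\ge1$, $m\in\mathbb Z$ and all chains with $n$ steps from $X_0=t$ to $X_n=\xi+m\tau_B$. Then $F$ is finite and nondecreasing, and $F(t+\tau_B)=F(t)+U$. For all integers $X,X',S$,*
$$h(X-S\tau_B,X'-S\tau_B)-W+F(X')-F(X)\ge0.\tag{5}$$

*Proof.* By convexity, $\gamma(\rho)\ge W-U\rho$ for all $\rho$. So by Lemma 2 a chain of type $(n,m)$ costs at least $nW-mU$. One more step of cost $h(\xi,t)$ closes a chain from $t$ to $\xi+m\tau_B$ to one of type $(n+1,m)$. Hence $F(t)\ge W-h(\xi,t)$, and by integrality the minimum is attained.

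Monotonicity follows from that of $h$ in its first argument. Shifting a chain gives $F(t+\tau_B)=F(t)+U$. Prepending a step gives (5). □

*Proof of Theorem 1.* Let $\rho^*$ be the smallest minimizer of $\beta(\rho)=\gamma(\rho)+u_B\rho$ on $\rho\ge0$. By Lemma 3 it exists, lies in $[0,T]$ and has denominator at most $\tau_B$. Let $W^--U^-\rho$ and $W^+-U^+\rho$ be the pieces of $\gamma$ to its left and right, and let $F^\pm$ be given by Lemma 4. We have $U^+\le u_B$.

Since $h(\alpha(p),\alpha(q)-\tau_B)\le\operatorname{cap}(\alpha)$, inequality (5) gives

$$W^\pm\le\operatorname{cap}(\alpha)+F^\pm(\alpha(q)-\tau_B)-F^\pm(\alpha(p))\quad\text{for all cuts }\alpha .$$

If $\rho^*>0$, then $U^->u_B$, and we choose $\mu\in[0,1]$ with $\mu U^-+(1-\mu)U^+=u_B$. Define

$$F^*(t)=\begin{cases}\mu F^-(t)+(1-\mu)F^+(t)&\text{if }\rho^*>0,\\ F^+(t)+(u_B-U^+)\,t/\tau_B&\text{if }\rho^*=0.\end{cases}\tag{6}$$

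In both cases $F^*$ is a timetable. Because $W^\pm=\gamma(\rho^*)+U^\pm\rho^*$, it satisfies (2) with $W=\beta(\rho^*)$. Lemma 1(b) gives a flow of value at least $\beta(\rho^*)$ and an integer flow of value at least $\lfloor\beta(\rho^*)\rfloor$. The converse inequality was proved in Section 2. □

### 3.3 Algorithm

Both $\gamma$ and $F^\pm$ are defined by chains that may be exponentially long. We now evaluate them without writing these chains down.

Fix a reduced fraction $\rho=K/N\ge0$. The levels of *phase* $j\in\mathbb Z$ are $S^j_i=\lfloor(j+iK)/N\rfloor$. For $1\le n\le N$, let $C_{j,n}(t,t')$ be the minimum cost of a chain with $n$ steps from $t$ to $t'$ that has these levels.

For $y,y'\in\{0,\dots,c\}$, consider static flows $x$ in $G-a_B$ from which $y$ units are withdrawn at $p$ and to which $y'$ units are added at $q$. Let $M(y,y')$ be the maximum of $(T+1)|x|-\sum_a\tau(a)x(a)$ over these flows, or $-\infty$ if there is none. Define the matrices

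$$M_k(y,y')=M(y,y')-(k+1)\tau_B\,y' .$$

We multiply them in the max-plus sense: $(P\otimes P')(y,y'')=\max_{y'}\{P(y,y')+P'(y',y'')\}$.

**Lemma 5**
*The function $C_{j,n}$ is a maximum of affine functions. Given $M$, one value of $C_{j,n}$ or $\gamma(\rho)$ can be computed with $O(c^3\log (2N))$ arithmetic operations. Alternatively, it can be computed by one minimum cost flow on at most $N$ copies of $G$.*

*Proof.* In the definition of $C_{j,n}$, write each term $u\,\delta^+$ as $\max_{0\le x\le u}x\delta$ and exchange minimum and maximum. This is minimum cost flow duality, so both sides have integer optima. It already gives the alternative method.

The free variables $\alpha_i(v)$ force flow conservation in each copy. The free variable $X_{i+1}$ forces the amount added at $q$ in copy $i$ to equal the amount withdrawn at $p$ in copy $i+1$. With $k'_i=S^j_{i+1}-S^j_i$ and $P=M_{k'_0}\otimes\dots\otimes M_{k'_{n-1}}$, collecting terms gives

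$$C_{j,n}(t,t')=\max_{y,y'}\big\{P(y,y')+y\,(t-S^j_0\tau_B)-y'\,(t'-S^j_n\tau_B)\big\}.$$

In the same way, $N\gamma(\rho)$ is the largest diagonal entry of $P$ for $j=0$ and $n=N$.

It remains to compute $P$. We use the standard factorization of Christoffel words [BLRS08]: if $K''N'-K'N''=1$, then

$$w_{(K'+K'')/(N'+N'')}=w_{K'/N'}\,w_{K''/N''}.$$

Start with the one-letter words $\lfloor\rho\rfloor$ and $\lfloor\rho\rfloor+1$ and follow the continued fraction of $\rho$. Each partial quotient requires one power of a word and one concatenation. With repeated squaring, $w_\rho$ is built by $O(\log (2N))$ concatenations.

Since $K$ and $N$ are coprime, $k'_0\cdots k'_{n-1}$ is a factor of $w_\rho w_\rho$. Descending from its two ends through this construction writes it as a product of $O(\log (2N))$ of the words built. Each concatenation corresponds to one matrix product. □

**Lemma 6**
*Let $\rho=K/N\ge 0$ be reduced with $N>\tau_B$, and let $W-U\rho$ be the piece of $\gamma$ at $\rho$. For a suitable $\xi$, the function $F$ of Lemma 4 can be evaluated at any $t$ in polynomial time, given an oracle for the functions $C_{j,n}$.*

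*Proof.* **Ordered optimal chains.** Consider the cheapest chains of type $(N,K)$ with levels $S^j$. There are finitely many by (4), and they are closed under meets. Let $X^j$ be the positions of the least one, and put $\xi_j=X^j_0$. From $S^{j+K}_i=S^j_{i+1}$ and $S^{j+N}=S^j+1$ we get

$$X^j_i=\xi_{j+iK},\qquad \xi_{j+N}=\xi_j+\tau_B .$$

All these chains are shifts of each other and cost $N\gamma(\rho)$. As $S^j\le S^{j+1}$, submodularity shows that $X^j\wedge X^{j+1}$ is optimal for the levels $S^j$. Hence $X^j\le X^{j+1}$. Since $N>\tau_B$, there is an index $l$ with $\xi_l=\xi_{l+1}$.

The number $\xi_j$ is the least minimizer of the convex function $t\mapsto C_{j,N}(t,t+K\tau_B)$. We find it by binary search in the range given by (4).

**The values $F(\xi_j)$.** Choose $\xi=\xi_0$. Call a chain *tight* if all its steps satisfy (5) with equality. Along one period of $(X^j,S^j)$ the left-hand sides of (5) add up to $N\gamma(\rho)-NW+KU=0$. So these chains are tight.

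Every chain from $\xi_0$ to $\xi_0+m\tau_B$ extends periodically, so $F(\xi_0)\ge0$. The chain of phase 0 shows that $F(\xi_0)=0$. Choosing $n\in\{1,\dots,N\}$ and $m$ with $j+nK=mN$, we obtain

$$F(\xi_j)=C_{j,n}(\xi_j,\xi_0+m\tau_B)-nW+mU .$$

**All other values.** By binary search find $j$ with $\xi_j\le t\le\xi_{j+1}$. We claim that

$$F(t)=\min_{j'\in\{j,j+1\}}\big\{C_{j',N}(t,\xi_{j'}+K\tau_B)-NW+KU+F(\xi_{j'})\big\}.\tag{7}$$

Summing (5) gives "$\le$". For the converse, note that a chain attaining $F(t)$ is tight. Continue it along the chain of the phase at which it ends, and keep the first $N$ steps.

By submodularity and (5), meets and joins of tight chains are tight. Take the join with $(X^j,S^j)$ and then the meet with $(X^{j+1},S^{j+1})$. The result is a tight chain that starts at $t$ and lies between these two.

For $0\le i<N$, the sequences $S^j$ and $S^{j+1}$ differ at exactly one index, and there by 1. So the levels of our chain are $S^{j'}$ for some $j'\in\{j,j+1\}$. Choose $i\in\{1,\dots,N\}$ with $j+iK\equiv l \pmod N$. Then $X^j_i=X^{j+1}_i$, and our chain passes through this position. From there on we let it follow $X^{j'}$. It stays tight and ends at $\xi_{j'}+K\tau_B$, which proves (7). □

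---

**Algorithm 1** Optimal value and timetable for a network with one bridge and waiting

INPUT: network $G$, horizon $T$, a time $t$.
OUTPUT: $\mathrm{OPT}$, a minimizer $\rho^*$ of (3), and $\lfloor F^*(t)\rfloor$.

1. Set $c=\kappa$ and $D=3\tau_B^2$. Use the matrix method of Lemma 5 if $\kappa\le\tau_B$, and the alternative method otherwise.
2. By binary search find the least $j\in\{0,\dots,TD\}$ with $\beta((j+1)/D)\ge\beta(j/D)$.
3. By continued fractions find the fraction $\rho^*\in[(j-1)/D,(j+1)/D]$ with denominator at most $\tau_B$. Set $\mathrm{OPT}=\beta(\rho^*)$.
4. Compute $U^\pm,W^\pm$ from the values of $\gamma$ at $\rho^*$ and $\rho^\pm=\rho^*\pm1/D$. Omit $\rho^-$ if $\rho^*=0$.
5. Compute $F^\pm(t)$ by Lemma 6 applied to $\rho^\pm$, and $F^*(t)$ by (6).

---

**Theorem 2**
*For any network with one bridge and with waiting allowed, Algorithm 1 computes $\mathrm{OPT}$, and hence the integer optimum $\lfloor\mathrm{OPT}\rfloor$. It also evaluates, at any given $t$, one fixed integer timetable that is obeyed by an optimal integer flow. Its running time is polynomial in the input size and $\min\{u_B,\tau_B,\lambda\}$. With the matrix method, the value requires $O(\kappa^2)$ minimum cost flows in $G$ and $O(\kappa^3\log^2T)$ further arithmetic operations.*

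*Proof.* By convexity, the smallest minimizer of $\beta$ on $\rho\geq0$ lies in the interval of Step 3. Distinct fractions with denominators at most $\tau_B$ differ by at least $1/\tau_B^2>2/D$, so Step 3 finds it.

For the same reason, $\rho^\pm$ lie strictly between $\rho^*$ and its neighbors among these fractions. So Step 4 finds the two adjacent pieces. The reduced denominators of $\rho^\pm$ exceed $\tau_B$, as Lemma 6 requires. Correctness now follows from the proof of Theorem 1.

All denominators used are at most $3\tau_B^3$, and all numbers have polynomial length. Steps 2 and 3 use $O(\log T)$ values of $\gamma$. The time bounds follow from Lemmas 5 and 6. □

The timetable turns the bridge into an arc with periodic integer capacities, so the flow on the remaining arcs is an ordinary MDF. To obtain it, take a node $(v,r)$ for every $v\in V$ and $0\le r<\tau_B$. Each arc $a=(v,w)$ leads from $(v,r)$ to $(w,(r+\tau(a))\bmod\tau_B)$ in $\lfloor(r+\tau(a))/\tau_B\rfloor$ periods. Holdover arcs are treated as loops of duration 1. Apply [FF58] with source $(s,0)$, sink $(d,T\bmod\tau_B)$ and horizon $\lfloor T/\tau_B\rfloor$.

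The result is an optimal integer flow whose paths are repeated every $\tau_B$ steps, like the modified temporally repeated flows of [KH17]. This last step is polynomial in the input size and $\tau_B$.

## 4 Bridges on SP-Graphs

Theorem 1 explains why the cases of [KH17] are tractable. Following that paper, call $G$ *bridge separable* if deleting the bridge leaves two components, one containing $s,p$ and the other $q,d$.

**Corollary 1**
*With waiting allowed, the optimal value on bridge separable graphs can be computed in polynomial time, whether or not they are series-parallel.*

*Proof.* The ring $G_\rho$ consists of the networks $G_{k_0},\dots,G_{k_{N-1}}$, which share only $s$ and $d$. So the minimum in (3) is attained at an integer. Binary search finds it with $O(\log T)$ MDF computations. □

Once the bridge has a bypass, even a fixed SP-graph is hard.

**Theorem 3**
*With waiting allowed, computing the optimal fractional or integer flow value is #P-hard under polynomial-time Turing reductions on a fixed SP-graph with four nodes, five highway arcs and one bridge. Without waiting, both problems are #P-hard on the class of SP-graphs with one bridge.*

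*Proof.* Dyer and Frieze [DF88] showed that it is #P-hard to compute the volume of $\{x\in[0,1]^n:\sum_l b_lx_l\le b_0\}$ for positive integers $b_0,\dots,b_n$. By inclusion and exclusion, this volume is an integer multiple of $1/(n!\,b_1\cdots b_n)$. So it suffices to approximate it within any $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

**Step 1: from volumes to mean deviations.** Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[-\frac12,\frac12]$. Put $Z=\sum_{l=1}^n b_l\zeta_l$ and $\Delta(b_1,\dots,b_n)=\mathbb E|Z|$. The volume equals $\Pr(Z\le z)$ for $z=b_0-\frac12\sum_{l\ge1} b_l$. By symmetry we may assume $z>0$. The function

$$\Psi(z)=2z\,\Delta(b_1,\dots,b_n,2z)=\int_{-z}^{z}\mathbb E|Z+y|\,dy$$

satisfies $\Psi''(z)=4\Pr(Z\le z)-2$. The density of $Z$ is at most 1, so a second difference quotient with step $\eta$ approximates $\Psi''(z)$ within $4\eta$. Since $\Delta$ is homogeneous, it suffices to approximate $\Delta(b_1,\dots,b_n)$ for positive integers $b_l$.

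**Step 2: from mean deviations to rotations.** Let $b=\sum_{l=1}^n b_l$ and let $Q>b$ be an integer. Define

$$N_0=1,\quad N_1=Q,\quad N_{l+1}=QN_l+N_{l-1},\qquad K=N_n,\quad N=N_{n+1},\quad\rho=K/N .$$

The fractions $N_{l-1}/N_l$ are the convergents of $\rho$. They are reduced, and $|\rho-N_{l-1}/N_l|\le1/(N_lN_{l+1})$ for $l\le n$. Put $L=\sum_{l=1}^n b_lN_l$, so that $L\le bN/Q<N$. With $B(x)=x-\lfloor x\rfloor-\frac12$, let

$$Y(\varphi)=\sum_{r=1}^{L}B(\varphi-r\rho),\qquad \tilde\Delta=\min_{\nu}\frac1N\sum_{j=0}^{N-1}|Y(j/N)-\nu| .$$

We claim that $|\tilde\Delta-\Delta(b_1,\dots,b_n)|\le7b^2/Q$. Let $\varphi$ be uniform modulo 1. We use $\int_0^1|B(x+\delta)-B(x)|\,dx\le2|\delta|$ and make three replacements.

- On $[j/N,(j+1)/N)$ the function $Y$ is affine with slope $L$. So $Y(\lfloor N\varphi\rfloor/N)$ differs from $Y(\varphi)$ by at most $b/Q$.
- Split the sum $Y$ into consecutive blocks of $b_lN_l$ terms. Within block $l$, replace the increment $\rho$ by $N_{l-1}/N_l$. Each argument moves by at most $b_l/N_{l+1}$, so the expected error of the block is at most $2b_l^2/Q$. By the identity $\sum_{r=1}^{N_l}B(x-r/N_l)=B(N_lx)$, the block becomes $b_lB(N_l\varphi-\sigma_l)$ for a constant $\sigma_l$.
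- Take independent uniform $\varphi_0,\eta_1,\dots,\eta_n\in[0,1)$, put $\varphi_l=\varphi_{l-1}+\eta_l/N_l$, and realize $\varphi$ as $\varphi_n$. The variable $\zeta_l=B(N_l\varphi_l-\sigma_l)$ is uniform given $\varphi_0,\eta_1,\dots,\eta_{l-1}$, so the $\zeta_l$ are independent. The number $N_l(\varphi-\varphi_l)$ is independent of $\varphi_l$ and lies in $[0,2/Q]$. Hence $\mathbb E|B(N_l\varphi-\sigma_l)-\zeta_l|\le4/Q$.

Together these give $\mathbb E|Y(\lfloor N\varphi\rfloor/N)-Z|\le7b^2/Q$. Since $Z$ is symmetric, $\min_\nu\mathbb E|Z-\nu|=\mathbb E|Z|$, and the claim follows. A number $Q$ of polynomial length thus suffices, and it remains to compute $\tilde\Delta$.

**Step 3: the network.** Let $m=LK\bmod N$, so that $0<m<N$. Put $R=4N$, $\tau_B=NR$ and $T=3\tau_B$. Besides the bridge $(p,q)$ there are five arcs.

| arc | ends | capacity | duration |
|---|---|---|---|
| $e_1$ | $(s,p)$ | $2N^2$ | $1$ |
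| $e_2$ | $(s,p)$ | $N$ | $mR$ |
| $e_3$ | $(p,q)$ | $N^2$ | $\tau_B+KR-1$ |
| $e_4$ | $(p,q)$ | $N^2$ | $\tau_B+KR+1$ |
| $e_5$ | $(q,d)$ | $\lambda=2N^2+N-m$ | $1$ |

We take $c=\lambda$, so that $\gamma$ does not depend on $u_B$. We determine $\operatorname{val}(G_\rho)$ by giving a static flow and a complementary cut.

Let $\nu$ be a median of the numbers $Y(j/N)$. Put $j_i=iK\bmod N$ and

$$x_i=N^2+N\big(Y((i+1)\rho)-\nu\big).$$

Since $|Y|\le L/2$, we have $0<x_i<2N^2$. Moreover $Y(\varphi+\rho)-Y(\varphi)=B(\varphi)-B(\varphi-m/N)$, and therefore

$$x_i-x_{i-1}=m-N\cdot\mathbf 1[j_i<m].\tag{8}$$

In copy $i$ saturate $e_1$ and $e_5$. Saturate $e_2$ if $j_i\ge m$, and leave it empty otherwise. Send $x_i$ units over $e_3$ and $e_4$, filling $e_3$ first. Send $\lambda-x_i$ units over the link that enters this copy. Flow conservation is clear at $q$, and at $p$ it is (8).

Choose $\epsilon_i\in\{-1,0,1\}$ such that $\epsilon_i=\operatorname{sign}(x_i-N^2)$ whenever $x_i\ne N^2$, and $\sum_i\epsilon_i=0$. This is possible because $\nu$ is a median. Let $\delta_0=0$ and $\delta_{i+1}=\delta_i+\epsilon_i$, so that $|\delta_i|\le N$. Define

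$$\alpha_i(p)=j_iR+2N+\delta_i,\qquad \alpha_i(q)=j_iR+2N+KR+\tau_B+\delta_{i+1}.$$

The quantity $\alpha(w)-\alpha(v)-\tau(a)$ has the following values.

- It is zero on all links, because $j_{i+1}=j_i+K-k_iN$.
- It is positive on $e_1$ and $e_5$.
- On $e_2$ it is positive if $j_i\geq m$ and negative otherwise.
- It is $\epsilon_i+1$ on $e_3$ and $\epsilon_i-1$ on $e_4$.

Arcs where it is positive are saturated, and arcs where it is negative are empty. By complementary slackness the cut is minimum.

Let $\Gamma$ be the capacity of the cut obtained by setting all $\delta_i=0$. As $j_i$ runs through $0,\dots,N-1$, this is a sum of arithmetic progressions and can be computed in polynomial time. Compare our cut with this one. The changes on $e_3$ cancel because $\sum_i\epsilon_i=0$. The remaining coefficient of $\delta_i$ is $2N^2+N\cdot\mathbf 1[j_i\ge m]-\lambda$, which equals $x_i-x_{i-1}$ by (8). Summation by parts yields

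$$N\gamma(\rho)=\Gamma+\sum_i\delta_i(x_i-x_{i-1})=\Gamma-\sum_i\epsilon_i(x_i-N^2)=\Gamma-N^2\tilde\Delta .$$

**Step 4: recovering $\gamma(\rho)$.** Write $\mathrm{OPT}(u)$ for the optimum with bridge capacity $u$. By Theorem 1, the function $u\mapsto\mathrm{OPT}(u)-u\rho$ is concave and at most $\gamma(\rho)$. Equality holds when $-u$ is the slope of a piece of $\gamma$ containing $\rho$.

By Lemma 3 this $u$ is a nonnegative integer. By convexity it is at most $\gamma(0)/\rho\le N(T+1)\lambda$. Binary search over $u$ therefore finds $\gamma(\rho)$, and hence $\tilde\Delta$, from polynomially many optimal values.

For the integer problem, multiply all capacities by $2\tau_B^2$. The integer optimum becomes $\lfloor2\tau_B^2\,\mathrm{OPT}\rfloor$. This determines $\mathrm{OPT}$, whose denominator is at most $\tau_B$.

**Step 5: no waiting.** Let $r$ be minimal with $2^r>T$. Replace each of $p$ and $q$ by a series of $r$ pairs of parallel highway arcs. Pair $l\in\{0,\dots,r-1\}$ has durations $1$ and $1+2^l$ and capacities $(T+1)\lambda$. Increase the horizon by $2r$.

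Every $s$-$d$ path passes both series. Passing one of them in time $r+t$ corresponds to waiting $t$ steps, and all entry times of the bridge move by $r$. So flows without waiting in the new SP-graph have exactly the values of flows with waiting in the old one. This holds for integer flows as well. □

## 5 Conclusion

With waiting allowed, the max-flow min-cut theorem of Ford and Fulkerson extends to every network with one bridge. The certificate is one rational number, which describes a ring of copies of the network. The optimal integer value and a timetable can be computed in polynomial time as soon as the capacity of the bridge, its duration or the capacity of its access roads is polynomially bounded. If none of them is, six arcs suffice for #P-hardness.

When only $u_B$ or $\lambda$ is small, our polynomial bound covers the value and the timetable, but not the flow on the highway arcs. We do not know whether that flow can be produced within the same bound, or whether the algorithm extends to two bridges.

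## References

[AL83] S. Aubry and P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D*, 8:381–422, 1983.

[Ban88] V. Bangert. Mather sets for twist maps and geodesics on tori. *Dynamics Reported*, 1:1–56, 1988.

[BLRS08] J. Berstel, A. Lauve, C. Reutenauer, and F. V. Saliola. *Combinatorics on Words: Christoffel Words and Repetitions in Words.* CRM Monograph Series 27, AMS, 2008.

[BM02] T. Bousch and J. Mairesse. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *Journal of the AMS*, 15(1):77–111, 2002.

[DF88] M. E. Dyer and A. M. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17(5):967–974, 1988.

[DS11] D. Dressler and M. Skutella. An FPTAS for flows over time with aggregate arc capacities. *Lecture Notes in Computer Science*, 6534:106–117, 2011.

[FF58] L. R. Ford Jr. and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6(3):419–433, 1958.

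[Haj85] B. Hajek. Extremal splittings of point processes. *Mathematics of Operations Research*, 10(4):543–556, 1985.

[Kam26] N. Kamiyama. Hardness of the bounded-cost dynamic flow problem in a fixed graph. arXiv:2612.05707, 2026.

[KH17] A. Kinscherff and H. W. Hamacher. An integer network flow problem with bridge capacities. Report in Wirtschaftsmathematik 163, Technische Universität Kaiserslautern, 2017.

[Mel07] V. Melkonian. Flows in dynamic networks with aggregate arc capacities. *Information Processing Letters*, 101(1):30–35, 2007.
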